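# A short proof of the Gaussian approximation of needlet U-statistics on the sphere

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the two quantitative central limit theorems of Bourguin, Durastanti, Marinucci and Peccati for needlet $U$-statistics of a spherical Poisson field. Both follow from one inequality, proved with the Mecke formula and second moments only. For the Sobolev test of uniformity we obtain a better rate. For the variance statistics, the printed rate is false in one regime. We prove it in all other cases, and find the exact order of the error in that regime.

## 1. Introduction and Overview

### 1.1 Motivations

Bourguin, Durastanti, Marinucci and Peccati [3] give rates of Gaussian approximation for two vectors of $U$-statistics built from spherical needlets. The first estimates variances of needlet coefficients, and the second provides a Sobolev test of uniformity. The aim of this paper is to prove these results, Theorems I.1 and I.2 of [3], by a single elementary argument. All references to [3] are to the arXiv version of July 2014.

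In [3] each statistic is expanded in Wiener chaos, and the Malliavin–Stein bounds of [16, 17] are applied. The two theorems are treated separately, the second through norms of contractions. Contractions also underlie the later extension to manifolds [2] and the general theory for independent observations [7]. One could instead use fourth moment theorems [8] or second order Poincaré inequalities [12, 19]. Each of these routes needs a substantial general theorem, followed by estimates of fourth order.

Fourth order terms appear because these methods add one point to the configuration, and must then control the variance of a quadratic functional. We add *both* arguments of the kernel at once. The functional to be controlled is then linear, and its variance is bounded by the Cauchy–Schwarz inequality. No chaos expansion, product formula or fourth moment is needed, and we never have to decide whether the statistic is degenerate. The resulting bound is less general than those based on contractions, since it uses the $L^1$ norm of the kernel. For needlets this norm is bounded.

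The ingredients are classical. Adding the two points is a signed version of the size-bias coupling of Goldstein and Rinott [9], whose scheme of proof we follow; see [6] for its formulation through Palm theory. The solution of Stein's equation goes back to [1, 10]; see [4] for test functions with two derivatives. The closest earlier statement is the central limit theorem of Jammalamadaka and Janson [11] for a single $U$-statistic of independent observations. Its hypothesis is that the quantity $\varepsilon$ of Lemma 1.1 tends to zero, so our lemma is a multivariate version of their criterion, with a rate.

### 1.2 U-Statistics on the Poisson Space

Let $q\ge2$, and let $\mu(dx)=f(x)\,dx$ be a probability measure on $\mathbb S^q$ with $0<m\le f\le M$. Let $N=N_t$ be a Poisson random measure with control $\nu=R_t\mu$, where $R=R_t\ge1$. For a bounded symmetric kernel $h$, put
$$
U(h)=\sum_{(x,y)\in N^2_{\ne}}h(x,y),\qquad \bar h(x)=\int h(x,y)\,\nu(dy),
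$$
where the sum is over ordered pairs of distinct points. Inner products and norms without a subscript are taken in $L^2(\nu)$ or $L^2(\nu\otimes\nu)$.

We use two textbook facts [13, Chapter 4], both of which follow by conditioning on the number of points. First, for bounded $k$,
$$
\mathbb E\sum_{z\in N}k(z)=\int k\,d\nu,\qquad \operatorname{Var}\sum_{z\in N}k(z)=\|k\|^2. \tag{1.1}
$$
Second, if $\Phi$ is measurable and bounded by a polynomial in the number of points, the Mecke formula holds:
$$
\mathbb E\sum_{(x,y)\in N^2_{\ne}}\Phi(x,y,N)=\iint\mathbb E\,\Phi(x,y,N+\delta_x+\delta_y)\,\nu(dx)\nu(dy). \tag{1.2}
$$
The familiar covariance formula (see [18])
$$
\operatorname{Cov}(U(h_1),U(h_2))=4\langle\bar h_1,\bar h_2\rangle+2\langle h_1,h_2\rangle \tag{1.3}
$$
will be recovered in Section 4.

Let $\mathcal H$ be the class of $g\in C^2(\mathbb R^d)$ such that $|\nabla g|\le1$ and $\|\operatorname{Hess}g\|_{op}\le1$ everywhere. The distance used in [3] is
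$$
d_2(X,Y)=\sup_{g\in\mathcal H}|\mathbb Eg(X)-\mathbb Eg(Y)|.
$$
Convergence in $d_2$ implies convergence in law. We write $\widetilde X$ for the vector obtained by centring each coordinate of $X$ and dividing it by its standard deviation. The symbol $Z_d$ denotes a standard Gaussian vector in $\mathbb R^d$.

### 1.3 Spherical Needlets

Let $P_\ell(x,y)$ be the kernel of the orthogonal projection onto spherical harmonics of degree $\ell$, so that $P_\ell(x,x)\asymp\ell^{q-1}$ for $\ell\ge1$. Fix $B>1$ and a nonzero real function $b\in C^\infty(\mathbb R)$ supported in $[B^{-1},B]$. For $j\ge0$ and $s=1,2$, set
$$
K_j^{(s)}(x,y)=\sum_{\ell\ge1}b^s(\ell/B^j)P_\ell(x,y),\qquad D=D_j=B^{qj}.
$$
We discard the finitely many levels at which these kernels vanish identically.

Let $\xi_{jk}$ and $\lambda_{jk}>0$ be the nodes and weights of a cubature formula exact up to degree $2B^{j+1}$. The needlets are $\psi_{jk}=\sqrt{\lambda_{jk}}\,K_j^{(1)}(\cdot,\xi_{jk})$. By exactness and orthogonality,
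$$
\sum_k\psi_{jk}(x)\psi_{jk}(y)=\int K_j^{(1)}(x,z)K_j^{(1)}(y,z)\,dz=K_j^{(2)}(x,y). \tag{1.4}
$$

As in [3], we take as known the localization estimate of Narcowich, Petrushev and Ward [14, 15]. With $\rho$ the geodesic distance, it states that for every $\tau>0$,
$$
|K_j^{(s)}(x,y)|\le C_\tau D\,\bigl(1+B^j\rho(x,y)\bigr)^{-\tau}. \tag{1.5}
$$
Uniformly in $x$, we therefore have
$$
\sup_y|K_j^{(s)}(x,y)|\le CD,\qquad \int|K_j^{(s)}(x,y)|\,dy\le C,\qquad \int K_j^{(s)}(x,y)^2\,dy\asymp D. \tag{1.6}
$$
The first two bounds follow from (1.5) with $\tau=q+1$. The last integral equals $\sum_\ell b^{2s}(\ell/B^j)P_\ell(x,x)$, which is estimated as a Riemann sum.

The positive constants $c,C$, and those implicit in $\asymp$, may depend on $q,B,b,m,M$ and on the parameters $d,u,\delta$ below. They never depend on the levels or on the sample size.

### 1.4 Statement of the main results

#### 1.4.1 Poissonized case

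The first vector, $U_j^{(1)}(t)$, has coordinates
$$
\frac1{u!}\sum_{(x,y)\in N^2_{\ne}}\bigl(\psi_{jk_\alpha}(x)-\psi_{jk_\alpha}(y)\bigr)^u,\qquad \alpha=1,\dots,d.
$$
In [3] the needlets sit at fixed distinct locations. We assume only that the centres $\xi_{jk_\alpha}$ are at mutual distance at least some fixed $\delta>0$. We take $u\ge2$ even. This is no restriction: for odd $u$ the terms $(x,y)$ and $(y,x)$ cancel, and the statistic is identically zero.

**Theorem 1.1.** *Let $\Sigma$ be the correlation matrix of $U_j^{(1)}(t)$.*

*(a) We have*
$$
d_2\bigl(\widetilde{U_j^{(1)}}(t),Z_d\bigr)\le C\bigl(B^{qj/2}R_t^{-1/2}+B^{-qj}\bigr), \tag{1.7}
$$
*and the last term can be omitted if $d=1$. In particular, $\widetilde{U_j^{(1)}}(t)\to Z_d$ in law when $j\to\infty$ and $B^{qj}=o(R_t)$.*

*(b) For all large $j$,*
$$
d_2\bigl(\widetilde{U_j^{(1)}}(t),\Sigma^{1/2}Z_d\bigr)\le CB^{qj/2}R_t^{-1/2}.
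$$

*(c) If $d\ge2$, then*
$$
d_2\bigl(\widetilde{U_j^{(1)}}(t),Z_d\bigr)\ge cB^{-qj}-CB^{qj/2}R_t^{-1/2}.
$$

**Remark 1.1.** Theorem I.1 of [3] asserts the rate
$$
O\bigl(B^{qj/2}R_t^{-1/2}+B^{-qj\tau/2}+R_t^{-1}\bigr)\qquad\text{for every }\tau>2.
$$
This is trivial for bounded $j$, because the distance is at most $2\sqrt d$. It follows from (a) if $d=1$ or if $R_t=O(B^{3qj})$.

Up to subsequences, the only remaining case is $d\ge2$, $j\to\infty$ and $R_tB^{-3qj}\to\infty$. **In that case the printed rate is false.** Its three terms are $o(B^{-qj})$, whereas (a) and (c) show that the distance has exact order $B^{-qj}$. The cause is a constant term in the first-chaos kernel, which is not localized and is overlooked in [3, Proposition V.4].

Thus (a) contains the printed estimate whenever that estimate is true, together with the whole limit theorem. By (b), the printed rate always holds if the Gaussian vector is given the correct covariance.

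The second vector, $U^{(2)}_{j_1,\dots,j_d}(t)$, has coordinates
$$
\sum_{(x,y)\in N^2_{\ne}}\sum_k\psi_{j_\alpha k}(x)\psi_{j_\alpha k}(y),\qquad \alpha=1,\dots,d.
$$

**Theorem 1.2.** *Assume that $f$ is constant and $|j_\alpha-j_\beta|\ge2$ for $\alpha\ne\beta$. Then*
$$
d_2\bigl(\widetilde{U^{(2)}_{j_1,\dots,j_d}}(t),Z_d\bigr)\le C\max_\alpha\bigl(B^{qj_\alpha/2}R_t^{-1}+B^{-qj_\alpha/2}\bigr). \tag{1.8}
$$
*Hence the normalized vector converges in law to $Z_d$ when $j_\alpha\to\infty$ and $B^{qj_\alpha}=o(R_t^2)$ for every $\alpha$. If $d=1$, the same holds for every density with $m\le f\le M$.*

**Remark 1.2.** This implies Theorem I.2 of [3], which has $R_t^{-1/2}$ in place of $R_t^{-1}$ and requires $B^{qj_\alpha}=o(R_t)$ for convergence. Constancy of $f$ is the null hypothesis of the test, and is assumed in [3, Section III]. Section 5.2 shows that it cannot be dropped when $d\ge2$.

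#### 1.4.2 A quantitative lemma for U-statistics of order two

Both theorems are applications of the following bound.

**Lemma 1.1.** *Let $h_1,\dots,h_d$ be bounded symmetric kernels with $\sigma_\alpha^2=\operatorname{Var}U(h_\alpha)>0$. Let $\Sigma$ be the correlation matrix of $U=(U(h_1),\dots,U(h_d))$, and put*
$$
\varepsilon=\max_\alpha\frac1{\sigma_\alpha}\max\Bigl\{\sup_{x,y}|h_\alpha(x,y)|,\ \sup_x\int|h_\alpha(x,y)|\,\nu(dy)\Bigr\}.
$$
*Then*
$$
d_2(\widetilde U,Z_d)\le 11d^2\varepsilon+\sum_{\alpha\ne\beta}|\Sigma_{\alpha\beta}|.
$$

#### 1.4.3 Independent observations

The same proof applies directly to samples of fixed size. It avoids the term $n^{-1/4}$ that de-Poissonization introduces in [3, Theorems I.3 and I.4].

**Theorem 1.3.** *Replace $N_t$ by $n\ge3$ independent points with law $\mu$. Under the same hypotheses, (1.7) and (1.8) hold with $n$ in place of $R_t$. The term $B^{-qj}$ in (1.7) can be omitted if $d=1$ and $j$ is large. For $d\ge2$ it cannot in general be replaced by a term of smaller order.*

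### 1.5 Plan of the paper

Sections 2 and 3 deduce the upper bounds of Theorems 1.1 and 1.2 from Lemma 1.1, which is proved in Section 4. These three sections form the complete proof of the Gaussian approximations in the Poisson case. Section 5 contains the lower bounds and the proof of Theorem 1.3.

## 2. Proof of Theorem 1.1

Positive constant factors disappear on normalization, so we may use the kernels
$$
h_\alpha(x,y)=\bigl(\phi_\alpha(x)-\phi_\alpha(y)\bigr)^u,\qquad \phi_\alpha=D^{-1}K_j^{(1)}(\cdot,\xi_{jk_\alpha}).
$$
By (1.6), we have $|\phi_\alpha|\le C$, $\int|\phi_\alpha|\,dx\le C/D$ and $\int\phi_\alpha^2\,dx\asymp1/D$. Hence, for each fixed $p\ge2$,
$$
\int|\phi_\alpha|^p\,dx\asymp D^{-1}. \tag{2.1}
$$
The lower bound here comes from Hölder's inequality $(\int\phi^2)^{p-1}\le(\int|\phi|)^{p-2}\int|\phi|^p$.

Let $\|\cdot\|_u$ be the norm of $L^u(dx)$, and let $\kappa$ be a constant function. Since $\int\phi_\alpha\,dx=0$, Jensen's inequality gives $\|\kappa\|_u\le\|\kappa-\phi_\alpha\|_u$, and so $\|\phi_\alpha\|_u\le2\|\kappa-\phi_\alpha\|_u$. With the triangle inequality and (2.1), this shows that $\|\kappa-\phi_\alpha\|_u^u\asymp\kappa^u+D^{-1}$. Taking $\kappa=\phi_\alpha(x)$ and using $m\le f\le M$, we get
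$$
\bar h_\alpha(x)\asymp R\bigl(\phi_\alpha(x)^u+D^{-1}\bigr).
$$
We also have $0\le h_\alpha(x,y)\le2^u\bigl(\phi_\alpha(x)^u+\phi_\alpha(y)^u\bigr)$.

Put $J_{\alpha\beta}=\int\phi_\alpha^u\phi_\beta^u\,dx+D^{-2}$. The last two estimates and (2.1) give
$$
\langle\bar h_\alpha,\bar h_\beta\rangle\asymp R^3J_{\alpha\beta},\qquad 0\le\langle h_\alpha,h_\beta\rangle\le CR^2J_{\alpha\beta}. \tag{2.2}
$$
By (2.1), $J_{\alpha\alpha}\asymp D^{-1}$. If $\alpha\ne\beta$, every point is at distance at least $\delta/2$ from one of the two centres. Then (1.5) with $\tau=q$ gives $|\phi_\alpha\phi_\beta|\le C/D$, so $J_{\alpha\beta}\asymp D^{-2}$. Using (1.3) and $|h_\alpha|\le C$, we conclude that
$$
\sigma_\alpha^2\asymp R^3/D,\qquad \Sigma_{\alpha\beta}\asymp1/D\quad(\alpha\ne\beta),\qquad \varepsilon\le C\sqrt{D/R}. \tag{2.3}
$$
Lemma 1.1 now gives (a).

For (b), take $j$ so large that $\|\Sigma-I\|_{op}\le1/2$. Then $\Sigma^{-1/2}\widetilde U$ is a centred vector of $U$-statistics with identity covariance, whose kernels are bounded by $C\sqrt{D/R^3}$. Lemma 1.1 gives $d_2(\Sigma^{-1/2}\widetilde U,Z_d)\le C\sqrt{D/R}$. This proves (b), since $\frac23g(\Sigma^{1/2}\,\cdot)\in\mathcal H$ whenever $g\in\mathcal H$.

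The lower bound (c) follows from (2.3) and Lemma 5.1 below. ∎

## 3. Proof of Theorem 1.2

By (1.4), the kernels are $h_\alpha=K^{(2)}_{j_\alpha}$. For any density with $m\le f\le M$, (1.3) and (1.6) give
$$
\sigma_\alpha^2\ge2\|h_\alpha\|^2\ge cR^2D_{j_\alpha},\qquad \varepsilon\le C\max_\alpha\frac{D_{j_\alpha}+R}{R\sqrt{D_{j_\alpha}}}. \tag{3.1}
$$
The last expression is the right side of (1.8). By Lemma 1.1, it remains to check that $\Sigma=I$, which is automatic for $d=1$.

If $f$ is constant, then $\bar h_\alpha=0$. Moreover, $h_\alpha$ involves only the degrees $B^{j_\alpha-1}<\ell<B^{j_\alpha+1}$. These ranges are disjoint, so $\langle h_\alpha,h_\beta\rangle=0$ for $\alpha\ne\beta$. Hence $\Sigma=I$ by (1.3). ∎

## 4. Proof of Lemma 1.1

**Step 1: Stein's equation.** Fix $g\in\mathcal H$ and let $\zeta=(\zeta_1,\dots,\zeta_d)$ be standard Gaussian. For $w\in\mathbb R^d$, put $Y_\theta=w\sin\theta+\zeta\cos\theta$ and
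$$
G_\alpha(w)=\int_0^{\pi/2}\mathbb E[\zeta_\alpha\,g(Y_\theta)]\,d\theta=\int_0^{\pi/2}\cos\theta\;\mathbb E[\partial_\alpha g(Y_\theta)]\,d\theta.
$$
The two expressions agree by Gaussian integration by parts. Differentiating the first shows that $G_\alpha\in\mathcal H$, since $\mathbb E|\zeta_\alpha|\le1$ and $\int_0^{\pi/2}\sin^2\theta\,d\theta\le\int_0^{\pi/2}\sin\theta\,d\theta=1$. Using the second expression for $G_\alpha$ and the first for $\partial_\alpha G_\alpha$, we find
$$
\sum_\alpha\bigl(w_\alpha G_\alpha(w)-\partial_\alpha G_\alpha(w)\bigr)=\int_0^{\pi/2}\frac{d}{d\theta}\,\mathbb Eg(Y_\theta)\,d\theta=g(w)-\mathbb Eg(Z_d). \tag{4.1}
$$

**Step 2: adding two points.** Write $h=(h_1,\dots,h_d)$, $W=U-\mathbb EU$ and $S(x)=\sum_{z\in N}h(x,z)$. Adding the points $x$ and $y$ to $N$ changes $W$ by
$$
\Delta(x,y)=2\bigl(S(x)+S(y)+h(x,y)\bigr).
$$
Fix $\alpha$ and $G\in\mathcal H$. Applying (1.2) to both $\mathbb E[U(h_\alpha)G(W)]$ and $\mathbb EU(h_\alpha)$ gives
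$$
\mathbb E[W_\alpha G(W)]=\iint h_\alpha(x,y)\,\mathbb E\bigl[G(W+\Delta(x,y))-G(W)\bigr]\,\nu(dx)\nu(dy). \tag{4.2}
$$
By Taylor's formula,
$$
\Bigl|\mathbb E[W_\alpha G(W)]-\sum_\beta\mathbb E[T_\beta\,\partial_\beta G(W)]\Bigr|\le\frac12\iint|h_\alpha|\;\mathbb E|\Delta|^2\,d\nu\,d\nu, \tag{4.3}
$$
where $T_\beta=\iint h_\alpha\Delta_\beta\,d\nu\,d\nu$. The variable $T_\beta$ is a linear statistic plus a constant:
$$
T_\beta=4\sum_{z\in N}k_\beta(z)+2\langle h_\alpha,h_\beta\rangle,\qquad k_\beta(z)=\int h_\beta(z,x)\,\bar h_\alpha(x)\,\nu(dx).
$$
The choice $G(w)=w_\beta$ in (4.2) gives $\mathbb E[W_\alpha W_\beta]=\mathbb ET_\beta$. By (1.1), this is formula (1.3).

**Step 3: two second moments.** Rescale the kernels so that every $\sigma_\beta=1$. Then $W=\widetilde U$ and $\mathbb ET_\beta=\Sigma_{\alpha\beta}$, and (1.3) becomes
$$
4\|\bar h_\beta\|^2+2\|h_\beta\|^2=1. \tag{4.4}
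$$
The Cauchy–Schwarz inequality gives $k_\beta(z)^2\le\varepsilon\int|h_\beta(z,x)|\,\bar h_\alpha(x)^2\,\nu(dx)$. Integrating in $z$ and using (1.1) and (4.4), we obtain
$$
\operatorname{Var}T_\beta=16\|k_\beta\|^2\le16\varepsilon^2\|\bar h_\alpha\|^2\le4\varepsilon^2.
$$
Hence $\mathbb E|T_\beta-\Sigma_{\alpha\beta}|\le2\varepsilon$.

For the remainder, (1.1) gives
$$
\int\mathbb E|S(x)|^2\,\nu(dx)=\sum_\beta\bigl(\|\bar h_\beta\|^2+\|h_\beta\|^2\bigr).
$$
Insert the bound $|\Delta|^2\le12\bigl(|S(x)|^2+|S(y)|^2+|h(x,y)|^2\bigr)$ into (4.3). In the first two terms, integrate $|h_\alpha|$ over the variable that does not appear in $S$. In the third, use $|h_\alpha|\le\varepsilon$. By (4.4), the right side of (4.3) is at most
$$
6\varepsilon\sum_\beta\bigl(2\|\bar h_\beta\|^2+3\|h_\beta\|^2\bigr)\le9d\varepsilon.
$$
Since $|\partial_\beta G|\le1$, the two estimates yield
$$
\bigl|\mathbb E[W_\alpha G(W)-\partial_\alpha G(W)]\bigr|\le11d\varepsilon+\sum_{\beta\ne\alpha}|\Sigma_{\alpha\beta}|. \tag{4.5}
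$$
Take $G=G_\alpha$, sum over $\alpha$, and apply (4.1). ∎

**Remark 4.1.** Let $d=1$ and let $g\in C^1$ satisfy $|g'|\le1$. Then Stein's equation has a solution with $|G'|\le1$ and $|G''|\le2$ [5, Lemma 2.4]. So (4.5) bounds the Wasserstein distance by $22\varepsilon$, and the univariate cases of Theorems 1.1(a) and 1.2 hold in that distance too. We do not treat the Kolmogorov bounds stated in the corollaries of [3].

## 5. Auxiliary results

### 5.1 A lower bound

**Lemma 5.1.** *In the setting of Lemma 1.1, let $d\ge2$ and $r=\Sigma_{12}\ge-1/2$. Then*
$$
d_2(\widetilde U,Z_d)\ge|r|/7-22\varepsilon.
$$

*Proof.* Put $W=\widetilde U$ and $V=(W_1+W_2)/\sqrt{2+2r}$. Then $V$ is a normalized $U$-statistic whose parameter in Lemma 1.1 is at most $2\varepsilon$. Hence $d_2(V,Z_1)\le22\varepsilon$.

The function $g(w)=\cos((w_1+w_2)/2)$ belongs to $\mathcal H$, and $g(W)=\cos(sV)$ with $s^2=(1+r)/2\le1$. Therefore
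$$
\bigl|\mathbb Eg(W)-e^{-(1+r)/4}\bigr|\le22\varepsilon,\qquad \mathbb Eg(Z_d)=e^{-1/4}.
$$
The two exponentials differ by at least $e^{-1/2}|r|/4\ge|r|/7$. ∎

### 5.2 The role of uniformity in Theorem 1.2

We construct a density for which neither (1.8) nor the rate of [3, Theorem I.2] holds with $d=2$.

On $\mathbb S^q$ write $x_1+ix_2=re^{i\vartheta}$. The function $e_\ell=r^\ell\cos\ell\vartheta$ is a spherical harmonic of degree $\ell$. With $\omega_q$ the area of the sphere, define
$$
f=\omega_q^{-1}\Bigl(1+\frac16\sum_{\ell\ge1}\ell^{-3/2}e_\ell\Bigr).
$$
This is a density, and $1/2\le\omega_qf\le3/2$.

A beta integral gives $v_\ell:=\int r^{2\ell}dx\asymp\ell^{-(q-1)/2}$. Integration in $\vartheta$ shows that every product of the $e_\ell$ has a nonnegative integral, and that
$$
\int e_\ell^2\,dx=\frac{v_\ell}2,\qquad \int e_\ell\,e_{\ell'}\,e_{\ell+\ell'}\,dx=\frac{v_{\ell+\ell'}}4.
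$$
For $h=K_j^{(2)}$ we have $\bar h=Rf_j$, where $f_j=(6\omega_q)^{-1}\sum_\ell b^2(\ell/B^j)\ell^{-3/2}e_\ell$. With $L=B^j$, it follows that
$$
\int f_j^2\,d\mu\asymp\int f_{j+2}^2\,d\mu\asymp L^{-2-(q-1)/2},\qquad \int f_jf_{j+2}\,d\mu\ge cL^{-5/2-(q-1)/2}.
$$

Take the levels $j$ and $j+2$, and let $t\to\infty$ with $j$ fixed. The first term of (1.3) dominates, so $\lim_t\Sigma_{12}\ge cB^{-j/2}$. By (3.1) and Lemma 5.1,
$$
\liminf_{t\to\infty}d_2\bigl(\widetilde{U^{(2)}_{j,j+2}}(t),Z_2\bigr)\ge cB^{-j/2}-CB^{-qj/2}.
$$
Since $q\ge2$, this is not $O(B^{-qj/2})$.

### 5.3 Proof of Theorem 1.3

Let $X_1,\dots,X_n$ be the sample and put $\nu=n\mu$. Define $\sigma_\alpha$, $\Sigma$ and $\varepsilon$ as in Lemma 1.1, now for the statistics $\sum_{i\ne i'}h_\alpha(X_i,X_{i'})$. We first show that the lemma holds with a constant $C_d$ in place of $11d^2$.

Subtract from $h_\alpha$ its mean $\theta_\alpha=\iint h_\alpha\,d\mu\,d\mu$, which at most doubles $\varepsilon$. Then rescale to unit variance. Let $W$ be the resulting vector of $U$-statistics, and let $W^-$ be the vector computed from $X_3,\dots,X_n$ with the same kernels. Define $\Delta$ as before, with $S(x)=\sum_{i\ge3}h(x,X_i)$.

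Since $W=W^-+\Delta(X_1,X_2)$, exchangeability and the centring give
$$
\mathbb E[W_\alpha G(W)]=\frac{n-1}n\iint h_\alpha\;\mathbb E\bigl[G(W^-+\Delta)-G(W^-)\bigr]\,d\nu\,d\nu.
$$
This replaces (4.2). Include the factor $(n-1)/n$ in the definition of $T_\beta$. The choice $G(w)=w_\beta$ yields
$$
\mathbb E[W_\alpha W_\beta]=\mathbb ET_\beta=\frac{n-1}n\Bigl(4\,\frac{n-2}n\langle\bar h_\alpha,\bar h_\beta\rangle+2\langle h_\alpha,h_\beta\rangle\Bigr). \tag{5.1}
$$
In particular, the left side of (4.4) is at most $9/2$.

A sum $\sum_{i\ge3}k(X_i)$ has variance at most $\|k\|^2$, and its mean is at most $|\int k\,d\nu|$ in absolute value. Step 3 therefore applies, with larger constants, and gives (4.5) with $\partial_\alpha G(W^-)$ in place of $\partial_\alpha G(W)$. Restoring $W$ costs at most
$$
\mathbb E|W-W^-|\le4n\iint|h|\,d\mu\,d\mu\le C_d\,\varepsilon.
$$
This proves the fixed-sample version of Lemma 1.1. Lemma 5.1 follows from it as before, with a larger constant in place of $22$.

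Now return to the unscaled kernels of Sections 2 and 3, with $R=n$. Centring subtracts $n^3\theta_\alpha\theta_\beta$ from $\langle\bar h_\alpha,\bar h_\beta\rangle$, and $n^2\theta_\alpha\theta_\beta$ from $\langle h_\alpha,h_\beta\rangle$. We may assume that all levels are large, since otherwise (1.7) and (1.8) are trivial.

For the first statistic, $\theta_\alpha\asymp1/D$. By (2.2) and (5.1), we have $\sigma_\alpha^2\asymp n^3/D$, $\varepsilon\le C\sqrt{D/n}$, and $|\Sigma_{\alpha\beta}|\le C/D$ for $\alpha\ne\beta$. This gives (1.7), without its last term when $d=1$.

For the second statistic, $|\theta_\alpha|\le C$ by (1.6), so (3.1) remains valid. If $f$ is constant, then $\theta_\alpha=0$ and $\Sigma=I$. This gives (1.8).

Finally, take $d\ge2$, $u=2$ and $f$ constant in the first statistic, and put $\gamma=\int\phi_\alpha^2\,d\mu\asymp1/D$. The centred kernels satisfy $\bar h_\alpha=n(\phi_\alpha^2-\gamma)$. By (1.5) with $\tau=2q$,
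$$
\langle\bar h_1,\bar h_2\rangle=n^3\bigl(-\gamma^2+O(D^{-4})\bigr),
$$
while $\langle h_1,h_2\rangle=O(n^2D^{-2})$. Thus $|\Sigma_{12}|\asymp1/D$ for large $j$ and $n$. By Lemma 5.1, the distance has exact order $B^{-qj}$ when $j\to\infty$ and $nB^{-3qj}\to\infty$. ∎

## References

[1] A. D. Barbour, Stein's method for diffusion approximations, *Probab. Theory Related Fields* 84 (1990), 297–322.

[2] S. Bourguin and C. Durastanti, On high-frequency limits of $U$-statistics in Besov spaces over compact manifolds, arXiv:1607.07981.

[3] S. Bourguin, C. Durastanti, D. Marinucci and G. Peccati, Gaussian approximations of nonlinear statistics on the sphere, arXiv:1407.6584; *J. Math. Anal. Appl.* 436 (2016), 1121–1148.

[4] S. Chatterjee and E. Meckes, Multivariate normal approximation using exchangeable pairs, *ALEA* 4 (2008), 257–283.

[5] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer, 2011.

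[6] L. H. Y. Chen, A. Röllin and A. Xia, Palm theory, random measures and Stein couplings, arXiv:2004.05026.

[7] C. Döbler and G. Peccati, Quantitative CLTs for symmetric $U$-statistics using contractions, *Electron. J. Probab.* 24 (2019), no. 5.

[8] C. Döbler, A. Vidotto and G. Zheng, Fourth moment theorems on the Poisson space in any dimension, *Electron. J. Probab.* 23 (2018).

[9] L. Goldstein and Y. Rinott, Multivariate normal approximations by Stein's method and size bias couplings, *J. Appl. Probab.* 33 (1996), 1–17.

[10] F. Götze, On the rate of convergence in the multivariate CLT, *Ann. Probab.* 19 (1991), 724–739.

[11] S. R. Jammalamadaka and S. Janson, Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances, *Ann. Probab.* 14 (1986), 1347–1358.

[12] G. Last, G. Peccati and M. Schulte, Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization, *Probab. Theory Related Fields* 165 (2016), 667–723.

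[13] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[14] F. J. Narcowich, P. Petrushev and J. D. Ward, Localized tight frames on spheres, *SIAM J. Math. Anal.* 38 (2006), 574–594.

[15] F. J. Narcowich, P. Petrushev and J. D. Ward, Decomposition of Besov and Triebel–Lizorkin spaces on the sphere, *J. Funct. Anal.* 238 (2006), 530–564.

[16] G. Peccati, J. L. Solé, M. S. Taqqu and F. Utzet, Stein's method and normal approximation of Poisson functionals, *Ann. Probab.* 38 (2010), 443–478.

[17] G. Peccati and C. Zheng, Multi-dimensional Gaussian fluctuations on the Poisson space, *Electron. J. Probab.* 15 (2010), 1487–1527.

[18] M. Reitzner and M. Schulte, Central limit theorems for $U$-statistics of Poisson point processes, *Ann. Probab.* 41 (2013), 3879–3909.

[19] T. Trauthwein and J. E. Yukich, Second-order Poincaré inequalities and localization on the Poisson space, arXiv:2605.23292.
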